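# Black-Box Verification of Private ML via Bagging

Claude

*Autonomous unpublished manuscript*

## Abstract

A training algorithm can carry a backdoor that no black-box audit detects. Existing certificates of differential privacy (DP) therefore rely on the internals of training, such as clipped gradients or a convex loss. We ask whether a model can be certified private when the verifier can only rerun the training algorithm. We show that it can, and we determine the cost.

For $n$ records and $d$ parameters, let $m=\min\{n,d\}$. In our protocol the trainer runs the algorithm $\tilde O(m)$ times and the verifier reruns it $\tilde O(\sqrt m)$ times. The certificate is sound for every algorithm, including backdoored ones. If the algorithm is stable, the error is that of trusted output perturbation plus the sampling error, up to logarithmic factors. Both counts are optimal up to logarithmic factors for trainers that make polynomially many runs, so verifying privacy is provably quadratically cheaper than private training. The restriction on the trainer is needed: with exponentially many runs, any algorithm that really is private can be certified with one rerun.

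## 1 Introduction

People who contribute data to a model rarely control how it is trained. Certified DP (Bell et al., 2024) lets a trainer convince them that the released model is private without showing them the data.

Bell et al. (2025) prove two results about this problem. First, a training algorithm can hide a signature-triggered backdoor, so it can pass every black-box audit and still reveal its dataset. Second, for a convex loss, near-optimal DP stochastic convex optimization (DP-SCO) can be certified by checking $n$ gradients. Their check shows that the trainer is near the minimizer of a regularized objective, and convexity makes that minimizer stable. Without convexity, distant points may all pass the check, and the choice among them can encode a record.

The two results differ in two respects. The second verifier knows the structure of training, and it also interacts with the trainer on the actual dataset. We ask whether the interaction is enough.

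> *Can a model be certified private by a verifier that trusts nothing about the training algorithm and can only rerun it? If so, how many reruns are needed?*

For a deterministic algorithm there is an expensive solution. The verifier can rerun it with each record left out and check that the model barely moves. Spot checks cannot shorten this, because only one of these $n$ runs says anything about a given record.

We do better. Call an algorithm $\Delta$-stable if one record moves its expected output by at most $\Delta$ and its random seed moves its output by at most $\Delta\sqrt n$. Regularized empirical risk minimization (ERM) is an example. Throughout, $\tilde O$ hides logarithmic factors in $n$, $d$ and $1/\delta$. In the two informal statements, $\epsilon$ is a small constant, $\delta\le 1/n$, and $m=\min\{n,d\}$.

**Theorem 1.1 (Black-Box DP Certification (Informal)).** *There is a protocol that certifies $(\epsilon,\delta)$-DP for every training algorithm, using $\tilde O(m)$ runs by the trainer, $\tilde O(\sqrt m)$ reruns by the verifier and $d$ Gaussian random variables. If the algorithm is $\Delta$-stable, the released model is within $\tilde O(\Delta(\sqrt n+\sqrt d))$ of the algorithm's average output on a random half of the data.*

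The trainer commits to many models, each trained on a random half of the data, and releases their noisy average. Each record is absent from about half of the runs, and a backdoor cannot make those runs depend on it. The verifier checks that they alone nearly determine the average. One spot check now speaks for half of the records at once.

**Theorem 1.2 (Optimality (Informal)).** *Let $d\le n^2/\mathrm{polylog}(n/\delta)$. Every protocol with these guarantees makes $\tilde\Omega(m)$ runs in total. If its trainer makes $Q\ge2$ runs, its verifier makes $\tilde\Omega(\sqrt m/\log^2Q)$.*

For the verifier's bound we use an algorithm whose output is a sum of Gaussian fingerprints along a random path of a binary tree. The correlations of the released model with these fingerprints form an approximate flow from the root. A backdoor argument shows that no leaf receives much flow, so the flow must spread over many nodes. A cheating trainer can forge one of these nodes unless the verifier makes many reruns.

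Our contributions are:

1. A certification protocol that is sound for arbitrary training code. It gives near-optimal DP-SCO with no trust in the loss or the solver (Section 3).
2. Matching lower bounds for the verifier and the trainer, which separate the cost of verification from the cost of any black-box private training (Section 4).
3. A one-rerun protocol with an exponential trainer, which shows that the verifier's bound must depend on $Q$ (Section 4).

### 1.1 Related Works

**Auditing and Certifying DP.** Gilbert and McMillan (2018) show that testing DP is statistically hard. Shamsabadi et al. (2024) certify DP-SGD step by step, and Ge et al. (2026) spot-check its gradients in trusted hardware. These protocols and that of Bell et al. (2025) require a specific training procedure or a trusted class of losses. Bell et al. (2025) compare verification with the best known training algorithms. Our comparison is with a lower bound, in a different cost model.

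**Privacy for Black-Box Functions.** Sample-and-aggregate (Nissim et al., 2007) privatizes any function. With blocks of nearly linear size, it adds noise of order $\Delta\sqrt n$ per coordinate, where our protocol can add $\tilde O(\Delta)$. Privacy wrappers (Jha and Raskhodnikova, 2013; Linder et al., 2025) approach the value of a real-valued function on the full dataset, but can need superpolynomially many calls. Steinke and Steinke (2025) trade calls against subsample size. These works have no prover and, unlike certified DP, do not allow an unprotected abort.

**Techniques We Build On.** Bagging is due to Breiman (1996), and Soloff et al. (2024) study its stability. Testing stability before release goes back to Dwork and Lei (2009). Chaudhuri et al. (2024) use per-record averages over subsamples to privatize U-statistics. Spot-checking a claimed sum is classical (Ergün et al., 2004), and Karchmer et al. (2025) spot-check models trained on subsets to verify data attributions. Goldwasser et al. (2021) give a quadratic gap between learning and verifying *accuracy*. Our lower bounds use the correlation scores of fingerprinting attacks (Bun et al., 2014; Dwork et al., 2015). To our knowledge, the question and the flow argument on a tree are new.

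## 2 Preliminaries

A training algorithm $T$ is a stateless function of a dataset and a seed $\omega\in[0,1)$, with values in $\mathbb R^d$. For $D=(x_1,\dots,x_n)$ and $S\subseteq[n]$, let $D_S$ be $D$ with the records outside $S$ blanked. The *table* of $T$ on $D$ is
$$a(S,\omega)=T(D_S,\omega),$$
and a *call* evaluates one entry. Random sets and seeds are uniform, and norms are Euclidean.

Two tables are *adjacent* if, for some $i$, they agree whenever $i\notin S$. Adjacent datasets have adjacent tables for every $T$. Conversely, any two adjacent tables, including two equal ones, arise in this way from some $T$.

A *$(Q,q)$-protocol* has an honest Prover that makes at most $Q$ calls and a Verifier that makes at most $q\ge1$ calls. It outputs a model or aborts with $\bot$. Cheating Provers are unbounded and may depend on the whole table.

**Definition 2.1 (Black-Box Certified DP).** A protocol *certifies $(\epsilon,\delta)$-DP* if the following holds for all adjacent tables $a,a'$, any Prover on each, and all measurable $E\subseteq\mathbb R^d$. The respective outputs $w,w'$ satisfy
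$$\Pr[w\in E]\le e^\epsilon\Pr[w'\in E]+\delta+10\big(\Pr[w=\bot]+\Pr[w'=\bot]\big).$$

This is the dishonest-curator guarantee of Bell et al. (2024), now required for every training algorithm. We fix the constant $10$ for definiteness.

We idealize the cryptography used by Bell et al. (2025). Commitments, zero-knowledge proofs, hidden Gaussian sampling and real arithmetic are exact. A Verifier call stands for a zero-knowledge proof that a committed vector equals $T(D_S,\omega)$.

Assumptions on $T$ enter only through accuracy.

**Definition 2.2 (Stability).** Let $\bar a(S)=\mathbb E_\omega\, a(S,\omega)$. A table is *$\Delta$-stable* if for all $S$, $i$ and $\omega$,
$$\|\bar a(S\cup\{i\})-\bar a(S)\|\le\Delta,\qquad \|a(S,\omega)-\bar a(S)\|\le\Delta\sqrt n .$$
It is *strongly $\Delta$-stable* if, in addition, the random outputs on $S$ and $S\cup\{i\}$ can always be coupled to lie within $\Delta$ of each other.

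A strongly stable algorithm becomes DP once Gaussian noise calibrated to $\Delta$ is added. Each phase of Bell et al. (2025) is strongly $O(L/(\lambda n))$-stable, for $n$ convex $L$-Lipschitz losses and regularization strength $\lambda$.

**Definition 2.3 (Accuracy).** Let $\mu(a)=\mathbb E_S\,\bar a(S)$. A protocol is *$\alpha$-accurate* on a class of tables if, on each table $a$ in the class, the honest execution aborts with probability at most $\delta$ and outputs a model within $\alpha$ of $\mu(a)$ with probability at least $0.9$.

## 3 Certifying an Untrusted Training Algorithm

### 3.1 Certification in $\sqrt n$ Calls

---

**Algorithm 1** Bagged interactive certification

**Input:** stability parameter $\Delta$, call budgets $Q,q$, DP parameters $\epsilon,\delta$. Set
$$\ell=\ln\frac{5(n+Q)}\delta,\qquad \rho=4\Delta\sqrt{n\ell},\qquad \tau=\Delta+6\Delta\sqrt{\frac{n\ell}Q},$$
$$s=4\tau+\frac{32\rho\ell}q,\qquad \sigma=\frac{2s\sqrt\ell}\epsilon .$$

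1. Public coins select independent pairs $(S_j,\omega_j)$ for $j\in[Q]$. Let $J_i=\{j: i\notin S_j\}$.
2. The Prover commits to $v_j=a(S_j,\omega_j)$ for all $j$. Let $\bar v$ be their average and $\bar v_{-i}$ their average over $J_i$.
3. The Verifier checks that $|J_i|\ge Q/4$ for all $i$. In zero knowledge, it checks that $\|v_j-\bar v\|\le\rho$ for all $j$ and $\|\bar v_{-i}-\bar v\|\le\tau$ for all $i$.
4. Fresh public coins select $q$ independent indices $j$. For each, the Verifier checks with one call that $v_j=a(S_j,\omega_j)$.
5. If every check passes, release $w=\bar v+\xi$ with hidden $\xi\sim\mathcal N(0,\sigma^2I_d)$. Otherwise output $\bot$.

---

**Theorem 3.1.** *Let $\epsilon\le1$, $\delta\le1/100$ and $Q\ge q\ge16\ell$. Algorithm 1 certifies $(\epsilon,\delta)$-DP, in the stronger form*
$$\Pr[w\in E]\le e^\epsilon\Pr[w'\in E\cup\{\bot\}]+\delta. \tag{1}$$
*It is $\alpha$-accurate on $\Delta$-stable tables with*
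$$\alpha=O\!\left(\frac{\Delta\sqrt{d\ell}}{\epsilon}\Big(1+\sqrt{\frac{n\ell}{Q}}+\frac{\sqrt{n\ell^3}}{q}\Big)\right).$$

The proof is in Appendix A.1. Step 4 forces almost all committed models to be correct. Correct models indexed by $J_i$ do not depend on record $i$, and step 3 ties $\bar v$ to them. Step 3 uses only linear operations on commitments and $Q+n$ squared norms.

To read off the costs, put
$$W=\frac{\Delta\sqrt{nd}}{\alpha}.$$
Suppose that $\epsilon$ is constant, $W\ge1$, and $\alpha$ exceeds $\Delta\sqrt d$ by a sufficiently large polylogarithmic factor. Then $q=\tilde O(W)$ and $Q=\tilde O(W^2)$ suffice. Theorem 1.1 is the case $W=\tilde\Theta(\sqrt{\min\{n,d\}})$.

### 3.2 DP-SCO without Trusting Convexity

Suppose that an untrusted solver claims to return the minimizer of
$$\frac2{n_0}\sum_{j\in S}f(w,x_j)+\frac\lambda2\|w-c\|^2$$
for any block of $n_0$ records, subset $S$ of the block, strength $\lambda$ and center $c$. We use Algorithm 1 in each phase of the localization method of Feldman et al. (2020).

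**Corollary 3.2.** *Let $\epsilon\le1$, $\delta\le1/100$ and $V=\min\{\sqrt n,\sqrt d/\epsilon\}$. There is a protocol with $\tilde O(V^2)$ Prover calls and $\tilde O(V)$ Verifier calls that certifies $(\epsilon,\delta)$-DP for every loss and every solver.*

*Suppose the loss is convex and $L$-Lipschitz, the solver is correct, the records are i.i.d., and a population minimizer lies within $\mathcal D$ of the initial point. Then, except with probability $\delta$, the honest output equals a model with expected excess risk*
$$\tilde O\Big(L\mathcal D\Big(\frac1{\sqrt n}+\frac{\sqrt d}{\epsilon n}\Big)\Big).$$

This is the optimal DP-SCO rate up to logarithmic factors. The proof is in Appendix A.2.

## 4 How Many Calls Does Certification Need?

Our lower bounds allow private coins, any number of rounds and any form of noise. They cover the range
$$\Delta\sqrt n\le\alpha\le\Delta n/200. \tag{2}$$
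The lower end is the scale of the sampling error of one run. Error $O(\Delta n)$ is trivial, because the Verifier can train on the empty set.

**Theorem 4.1.** *Assume (2), $\epsilon\le1$, $\delta\le10^{-3}$ and $Q\ge1$. If a $(Q,q)$-protocol certifies $(\epsilon,\delta)$-DP and is $\alpha$-accurate on strongly $\Delta$-stable tables, then*
$$q=\Omega\big(W/\log^2(Q+q)\big).$$

The proof is in Appendix A.4. Accuracy is required here only for algorithms whose output perturbation really is private. The calls are the price of proving it.

**Theorem 4.2.** *Assume (2), $W\ge2$, $\epsilon\le1/30$ and $\delta\le1/W^2$. If a $(Q,q)$-protocol certifies $(\epsilon,\delta)$-DP and is $\alpha$-accurate on $\Delta$-stable tables, then*
$$Q+q=\Omega\big(W^2/\log W\big).$$

The proof is in Appendix A.5. The case $Q=0$ includes every training procedure that is DP for all black boxes. Private training therefore takes $\tilde\Omega(W^2)$ calls, while Algorithm 1 is verified with $\tilde O(W)$.

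The dependence on $Q$ in Theorem 4.1 cannot be dropped.

**Theorem 4.3.** *Fix $\epsilon\le1$ and $\sigma\ge0$, and consider tables that read at most $B$ bits of their seed. Call such a table* private *if, for all $S$ and $i$, the laws of $a(S,\omega)+\xi$ and $a(S\cup\{i\},\omega)+\xi$ are $(\epsilon/2,\delta/3)$-indistinguishable, where $\xi\sim\mathcal N(0,\sigma^2I_d)$.*

*There is a $(2^{n+B},1)$-protocol that certifies $(\epsilon,\delta)$-DP. On a private table its honest execution never aborts, and it outputs $a(S,\omega)+\xi$ for random $(S,\omega)$.*

The proof is in Appendix A.6. On strongly stable tables this gives error $O(\Delta\sqrt n+\Delta\sqrt{d\ln(1/\delta)}/\epsilon)$ with one Verifier call. By Theorem 4.1, a constant number of Verifier calls requires $Q\ge\exp(\Omega(\sqrt W))$.

## 5 Discussion

**Relation to Undetectable Backdoors.** Our results are consistent with the impossibility theorem of Bell et al. (2025). An audit tries to vouch for an algorithm on all inputs, while Algorithm 1 vouches for one release. A backdoor may stay undetected. If it moves the average appreciably in response to a record, the protocol aborts.

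**Current Limitations.**

- As in other certified DP schemes, an abort can itself depend on the data. We also allow honest aborts with probability $\delta$.
- The training algorithm must be stateless and reproducible from its seed.
- Rerunning it $\tilde O(\sqrt n)$ times costs far more than checking $n$ gradients, so the protocol of Bell et al. (2025) is preferable when convexity is trusted. We have not implemented ours.
- Both lower bounds use randomized training algorithms. We do not know whether deterministic stable algorithms admit cheaper certificates with a polynomial Prover.
- Theorem 4.2 requires small $\epsilon$ and accuracy on all stable tables.

## 6 Conclusion

Privacy can be certified without trusting anything about the training code. At the accuracy of trusted output perturbation plus sampling error, private training takes $\tilde\Theta(\min\{n,d\})$ runs. With a polynomial trainer, verification takes the square root of that number. The optimal cost for deterministic stable algorithms remains open.

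## A Proofs

### A.1 Proof of Theorem 3.1

**Privacy.** Let $a,a'$ agree on sets omitting $i$. Use the same coins in step 1 of both executions. Condition on these coins and on the two commitments $v,v'$. It suffices to prove (1) under this conditioning.

Call a commitment *faithful* if it passes step 3 and at most $Q\ell/q$ of its entries differ from its table. An unfaithful commitment is accepted with probability at most $(1-\ell/q)^q\le\delta$. If $v$ is unfaithful, the left side of (1) is at most $\delta$. If $v'$ is unfaithful, the right side is at least $1$.

Suppose both are faithful, and let $x=\|\bar v-\bar v'\|$. They differ on at most $2Q\ell/q$ indices of $J_i$, which is at most a fraction $8\ell/q\le1/2$ of $J_i$. At each such index, $\|v_j-v'_j\|\le2\rho+x$. Hence
$$x\le2\tau+\|\bar v_{-i}-\bar v'_{-i}\|\le2\tau+\frac{16\rho\ell}{q}+\frac x2,$$
so $x\le s$.

Gaussian noise with $\sigma>s\sqrt{2\ln(1.25/\delta)}/\epsilon$ makes vectors at distance at most $s$ $(\epsilon,\delta)$-indistinguishable (Dwork and Roth, 2014, Theorem A.1). Our $\sigma$ satisfies this condition. Therefore
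$$\Pr[w\in E]\le\Pr[\bar v+\xi\in E]\le e^\epsilon\Pr[\bar v'+\xi\in E]+\delta\le e^\epsilon\Pr[w'\in E\cup\{\bot\}]+\delta .$$

**Accuracy.** A Euclidean martingale that starts at zero and has increments bounded by $c_t$ exceeds norm $x$ with probability at most $2\exp(-x^2/(2\sum_t c_t^2))$ (Pinelis, 1994, Theorem 3.5).

Reveal the bits of each set and then its seed. By stability, each run contributes at most $2n\Delta^2$ to $\sum_t c_t^2$. So an average of $k$ independent runs is within $2\Delta\sqrt{n\ell/k}$ of its mean, except with probability $2e^{-\ell}$. The same holds for runs conditioned on $i\notin S$, whose mean is within $\Delta/2$ of $\mu(a)$.

Hoeffding's inequality gives $\Pr[|J_i|<Q/4]\le e^{-Q/8}\le e^{-\ell}$. Apply the martingale bound to each $v_j$, to $\bar v$, and to each $\bar v_{-i}$ given $J_i$. Except with probability $(2Q+2+3n)e^{-\ell}\le\delta$, every check passes and $\|\bar v-\mu(a)\|\le\tau$. Finally, $\|\xi\|\le5\sigma\sqrt d$ with probability at least $24/25$, by Markov's inequality. ∎

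### A.2 Proof of Corollary 3.2

Use $k=\lceil\log_2n\rceil$ disjoint blocks of $n_0=\lfloor n/k\rfloor$ records. Phase $t$ runs Algorithm 1 on block $t$ with privacy parameters $(\epsilon/k,\delta/k)$, center $w_{t-1}$, strength $\lambda_t=4^t\lambda$ and $\Delta_t=2L/(\lambda_tn_0)$. It outputs $w_t=\bar v_t+\xi_t$.

Take $q\ge V$ and $Q\ge V^2$, enlarged by logarithmic factors to meet the hypothesis of Theorem 3.1. Then $\mathbb E\|\xi_t\|^2=\Gamma^2\Delta_t^2$, where $\Gamma=\tilde O(\sqrt n+\sqrt d/\epsilon)$ does not depend on $t$.

**Privacy.** Given equal centers, the two tables of each phase are adjacent. It remains to show that (1) composes. Integrating over level sets extends (1) to functions with values in $[0,1]$, where $\bot$ counts as $0$ on the left and $1$ on the right.

Suppose the phases after the first satisfy (1) with parameters $(\epsilon',\delta')$. Given first output $x$, let $h(x)$ be the probability that the first execution ends in $E$, and $h'(x)$ the probability that the second ends in $E\cup\{\bot\}$. A Prover conditioned on $x$ is just another Prover, so $h\le\min\{1,e^{\epsilon'}h'\}+\delta'$. Applying the first phase's inequality to $\min\{1,e^{\epsilon'}h'\}$ shows that the parameters add.

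**Risk.** By strong convexity, adding one record moves the minimizer by at most $\Delta_t$. So the table of phase $t$ is $\Delta_t$-stable, and the total abort probability is at most $\delta$. We analyze the execution with the checks omitted.

Each run is regularized ERM on the i.i.d. losses $2\cdot\mathbf 1[j\in S]f(\cdot,x_j)$. These are $2L$-Lipschitz and have the original population risk $F$. Corollary 13.8 of Shalev-Shwartz and Ben-David (2014) bounds the expected risk of one run by $F(u)+\frac{\lambda_t}2\|u-w_{t-1}\|^2+16L^2/(\lambda_tn_0)$ for every fixed $u$. By Jensen's inequality, for $u$ independent of block $t$,
$$\mathbb E[F(\bar v_t)-F(u)]\le\frac{\lambda_t}2\mathbb E\|u-w_{t-1}\|^2+\frac{16L^2}{\lambda_tn_0}.$$
Take $u=w^*$ for $t=1$ and $u=\bar v_{t-1}$ afterwards. Summing, and adding the cost of the last noise, gives
$$\mathbb EF(w_k)-F(w^*)\le O\Big(\lambda\mathcal D^2+\frac{L^2}{\lambda}\Big(\frac1{n_0}+\frac{\Gamma^2}{n_0^2}\Big)\Big)+L\Gamma\Delta_k .$$
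Set $\lambda=(L/\mathcal D)(n_0^{-1/2}+\Gamma/n_0)$. The last term is at most $2L\mathcal D/n^2$, and the bound follows. ∎

### A.3 Setup for the Lower Bounds

The lower bounds also hold if the parties can read records and call $T$ on fabricated inputs. To see this, let the records be independent uniform tags in $[0,1]$. Let $T$ treat an entry as blank unless it is the tag at that position in one of the two adjacent datasets. Almost surely every call is then a table entry, and the tags act as extra coins.

Rescale so that $\Delta=1$. By (2), $d\ge W^2$. Put
$$R=20\alpha,\qquad r(S)=\min\{1,\max\{0,\,4|S|/n-1\}\}.$$
One element changes $r$ by at most $4/n$, and $\bar r=\mathbb E\,r(S)$ lies in $[1/2,1]$. Our tables will be multiples of $r(S)$, so they vanish unless $|S|>n/4$. We call such sets, and calls to them, *large*.

Write $u(w)=w/\|w\|$, with $u(0)=u(\bot)=0$. A *standard vector* has law $\mathcal N(0,I_d/d)$. We use three facts.

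**(F1)** A standard vector has norm in $[1/2,2]$, except with probability $2e^{-d/8}$.

**(F2)** If $g\sim\mathcal N(0,\nu I_d/d)$ is independent of $w$, then $\Pr[\langle u(w),g\rangle>t\sqrt{\nu/d}]\le e^{-t^2/2}$.

**(F3)** If $\|z\|\ge1/2$, $\|v-Rz\|\le\alpha$ and $\|w-\bar rv\|\le\alpha$, then $\langle u(w),z\rangle\ge2/5$.

The first two are Gaussian tail bounds. For the third, $w$ is within $2\alpha$ of $\bar rRz$, whose norm is at least $5\alpha$. The angle between $w$ and $z$ therefore has cosine at least $\sqrt{21}/5>0.9$.

When tables and events are random, we apply Definition 2.1 to each realization and then average.

### A.4 Proof of Theorem 4.1

Let $K$ be a large absolute constant. In this proof, $o(1)$ denotes a quantity that tends to zero as $K$ grows, uniformly in the other parameters. Set
$$M=Q+q,\qquad H=\lceil\log_2(KM^2)\rceil,\qquad N=2^H,$$
$$b=\frac{\sqrt n}{4\sqrt{H+1}},\qquad\eta=2\sqrt{H/d}.$$
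Suppose for contradiction that $W\ge KqH^2$. We will use (F2) with $t=2\sqrt H$, for which $e^{-t^2/2}\le N^{-2}$.

**The table.** Take a complete binary tree with $N$ leaves. Draw independent standard vectors $z_*$ and $z_c$, one for each node $c$. For a leaf $c$, put
$$y_c=Rz_*+b\sum_{c'\preceq c}z_{c'},$$
where the sum is over the $H+1$ nodes on its path from the root.

Split the seeds into $N$ equal intervals. Independently for each $S$, match the intervals to the leaves by a uniformly random bijection. Define $a(S,\omega)=r(S)y_c$, where $c$ is the leaf matched to the interval of $\omega$. We identify calls that have the same set and interval.

By (F1) and $d\ge W^2$, with probability $1-o(1)$ we have $\|z_*\|\in[1/2,2]$ and $\|y_c-Rz_*\|\le\sqrt n/2$ for every leaf. In that case $\|y_c\|\le41\alpha\le n/4$. Coupling outputs through their leaf then shows that $a$ is strongly $1$-stable. So the honest execution on $a$ aborts with probability at most $\delta+o(1)$.

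Let $w$ be its output and put $Z_c=\langle u(w),z_c\rangle$. Call a node *visible* if $Z_c>\eta$.

**Step 1: the scores form a flow.** For an internal node $c$ with children $c0$ and $c1$, the vector $z_c-z_{c0}-z_{c1}$ is uncorrelated with every leaf value $y_{c'}$. The same is true of $(b/R)z_*-z_{\rm root}$. All these vectors are jointly Gaussian, so each of them is independent of the table, and hence of $w$.

Each has covariance at most $3I_d/d$. By (F2), except with probability $1/N$,
$$Z_c\le Z_{c0}+Z_{c1}+2\eta\quad\text{for all internal }c, \tag{3}$$
and $Z_{\rm root}\ge(b/R)\langle u(w),z_*\rangle-2\eta$.

Accuracy and (F3), with $v$ the average leaf value, give $\langle u(w),z_*\rangle\ge2/5$ with probability at least $0.9-o(1)$. Also $b/(R\eta)\ge W/(320H)\ge KqH/320$. Hence, with probability at least $0.9-o(1)$, we have (3) and
$$Z_{\rm root}\ge KqH\eta/1000. \tag{4}$$

**Step 2: a visible leaf would allow a backdoor.** Draw a uniform $i\in[n]$ and an independent standard vector $z'_c$ for each leaf. Let $a'$ be $a$ with $z'_c$ in place of $z_c$ at every leaf. Let $a^i$ equal $a$ on sets containing $i$, and $a'$ on the other sets. Then $a^i$ and $a'$ are adjacent.

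We first compare the honest executions on $a$ and $a^i$. A *collision* occurs when two distinct large calls reach the same leaf. Given the past, a new call's leaf is uniform over at least $N-M$ possibilities. So a collision has probability at most $M^2/(N-M)=o(1)$ in either execution.

Until a collision, each new large call uses a leaf vector ($z_c$ or $z'_c$) that has not been used before. Given the past, this *fresh vector* is standard in both executions. We can therefore couple them, with the same $i$, so that their calls, fresh vectors and outputs agree except with probability $o(1)$. In particular, the honest execution on $a^i$ aborts with probability at most $\delta+o(1)$.

Let $E$ be the set of models $x$ such that $\langle u(x),z_c\rangle>\eta$ for some leaf $c$. The table $a'$ has the same law as $a$ and is independent of these leaf vectors. By (F2), its honest output lies in $E$ with probability at most $1/N$. Definition 2.1 now bounds the probability of $E$ on $a^i$ by $21\delta+o(1)$.

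On $a^i$, the fresh vector of a call containing $i$ is one of the $z_c$. By the coupling, the probability on $a$ that a large call containing $i$ reaches a visible leaf is at most $21\delta+o(1)$.

The execution on $a$ is independent of $i$, and each large set contains $i$ with probability at least $1/4$. So the probability that any large call reaches a visible leaf is at most $84\delta+o(1)$. The vectors of the remaining leaves are independent of the execution, and contribute at most $1/N$. Thus
$$\Pr[\text{some leaf is visible}]\le0.084+o(1).$$

**Step 3: many nodes are visible.** With probability at least $0.81-o(1)$, (3) and (4) hold and no leaf is visible. On this event, let $U$ be the set of visible nodes all of whose ancestors are visible. It contains the root and no leaf.

Exactly $|U|+1$ children of nodes in $U$ lie outside $U$, and each has score at most $\eta$. Summing (3) over $U$ gives
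$$Z_{\rm root}\le(|U|+1)\eta+2|U|\eta\le4|U|\eta .$$
By (4), $|U|\ge KqH/4000$.

**Step 4: a cheating Prover forges one of them.** Mark each node independently with probability $1/(100q(H+1))$. Let $E'$ be the set of models $x$ such that $\langle u(x),z_c\rangle>\eta$ for some marked $c$. The marks are independent of the honest execution on $a$, so Step 3 gives
$$\Pr[w\in E']\ge0.81-o(1). \tag{5}$$

Obtain $\tilde a$ from $a$ by redrawing the vectors at the marked nodes. Consider two Provers when the true table is $\tilde a$.

The first is honest. It aborts with probability at most $\delta+o(1)$, because $\tilde a$ has the same law as $a$. Given the marks, $\tilde a$ is independent of the original marked vectors. So its output lies in $E'$ with probability at most $2/N$.

The second runs the honest strategy but answers its own calls from $a$. Its execution equals the honest execution on $a$ unless a Verifier call reaches a leaf with a marked node on its path. The Verifier's calls in that honest execution touch at most $q(H+1)$ nodes, so this has probability at most $0.01$.

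The table $\tilde a$ is adjacent to itself. Definition 2.1, applied to these two Provers, gives
$$\Pr[w\in E']\le0.01+\delta+10(0.01+2\delta)+o(1)\le0.131+o(1).$$
For large $K$ this contradicts (5). Hence $q>W/(KH^2)$. ∎

### A.5 Proof of Theorem 4.2

Write $P_a(E)$ for the probability that the honest output on $a$ lies in $E$. We first show that privacy forces a protocol to treat tables with equal means alike.

**Lemma A.1.** *Suppose $Q+q\le M$. Let $a,a'$ be $1$-stable tables with $\bar a=\bar a'$ that vanish outside the large sets. For every integer $k\ge1$ and every $E$,*
$$P_a(E)\le e^{k\epsilon}\big(P_{a'}(E)+M(3/4)^k+21k\delta\big).$$

*Proof.* Draw $i_1,\dots,i_k$ independently and uniformly from $[n]$. Let $a_j$ equal $a'$ on sets meeting $\{i_1,\dots,i_j\}$, and $a$ elsewhere, so that $a_0=a$. Every $a_j$ is stable, since the means are unchanged and the second condition of Definition 2.2 concerns one set at a time.

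Consecutive tables are adjacent, so $P_{a_{j-1}}(E)\le e^\epsilon P_{a_j}(E)+21\delta$. The executions on $a'$ and $a_k$ agree unless a large call in the former misses all $k$ indices. This has probability at most $M(3/4)^k$. ∎

We may assume that $W$ exceeds a large constant, and $o(1)$ now refers to $W\to\infty$. Suppose for contradiction that
$$Q+q\le M:=\Big\lfloor\frac{W^2}{10^7\ln W}\Big\rfloor .$$
Put $\kappa=1/(2\lceil\sqrt M\rceil)$, $h=\sqrt n/2$ and $\eta=\sqrt{2\ln M/d}$. Draw independent standard vectors $z_*$ and $z$, and let
$$v_0=Rz_*,\qquad v_1=v_0+\kappa hz,\qquad E=\{x:\langle u(x),z\rangle>\eta\}.$$
For $j\in\{0,1\}$, define the table $\phi_j(S,\omega)=r(S)v_j$ and put $p_j=P_{\phi_j}(E)$.

Let $\mathcal G$ be the event that $\|z_*\|,\|z\|\in[1/2,2]$, which has probability $1-o(1)$. On $\mathcal G$ we have $\|v_j\|\le41\alpha\le n/4$, so both tables are stable.

**Accuracy separates the two tables.** The table $\phi_0$ is independent of $z$, so $\mathbb Ep_0\le1/M$ by (F2).

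The vector $(\kappa h/R)z_*-z$ is uncorrelated with $v_1$, and hence independent of it. By accuracy, (F2) and (F3), the output on $\phi_1$ satisfies, with probability at least $0.9-o(1)$,
$$\langle u(w),z\rangle\ge\frac{2\kappa h}{5R}-2\eta=\frac{\kappa W}{100\sqrt d}-2\eta>\eta .$$
The last inequality uses $\kappa W\ge\sqrt{10^7\ln W}/4$ and $\eta\le2\sqrt{\ln W/d}$. Thus
$$\mathbb E[p_1\mathbf 1_{\mathcal G}]\ge0.9-o(1). \tag{6}$$

**Privacy connects them.** Fix $(z_*,z)$ in $\mathcal G$. Split the seeds into $N$ equal intervals, where $N$ is a multiple of $1/\kappa$. Independently for each $S$, let $g_j(S,\cdot)$ be the indicator of a random fraction $1/2+j\kappa$ of the intervals. Define
$$\psi_j(S,\omega)=r(S)\Big(v_0+\big(g_j(S,\omega)-\tfrac12\big)hz\Big).$$
This table is stable and has the same means as $\phi_j$.

Let $\pi_j$ be the limit of $\mathbb E\,P_{\psi_j}(E)$ as $N\to\infty$, where the expectation is over $g_j$. In this limit the execution reads at most $M$ independent bits with mean $1/2+j\kappa$. Under fair bits, the likelihood ratio of $M$ biased bits has second moment $(1+4\kappa^2)^M\le e$. By Cauchy–Schwarz, $\pi_1\le\sqrt{e\,\pi_0}$.

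Take $k=\lceil8\ln M\rceil$, $\Lambda=e^{k\epsilon}$ and $\zeta=M(3/4)^k+21k\delta$. Lemma A.1 gives $p_1\le\Lambda(\pi_1+\zeta)$ and $\pi_0\le\Lambda(p_0+\zeta)$. Hence
$$p_1\le\Lambda\zeta+\sqrt{e\Lambda^3(p_0+\zeta)} .$$
Since $\epsilon\le1/30$ and $\delta\le1/M$, we have $\Lambda^3\le2M^{0.8}$ and $\zeta=O(\ln M/M)$. Jensen's inequality and $\mathbb Ep_0\le1/M$ now give $\mathbb E[p_1\mathbf 1_{\mathcal G}]=o(1)$. This contradicts (6). ∎

### A.6 Proof of Theorem 4.3

The Prover commits to an entire table $\hat a$. The Verifier checks that $\hat a$ is private, which takes no calls. It then draws a hidden random pair $(S,\omega)$ and checks with one call that $a(S,\omega)=\hat a(S,\omega)$. If both checks pass, it releases $\hat a(S,\omega)+\xi$. The claims about the honest execution are immediate.

Let $a,a'$ agree on sets omitting $i$, and condition on the commitments $\hat a,\hat a'$. If either commitment is not private, its execution always aborts and Definition 2.1 holds trivially.

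Otherwise, let $\gamma,\gamma'$ be the abort probabilities. Let $\nu$ be the law of $\hat a(S,\omega)+\xi$, and $\nu_{-i}$ its law given $i\notin S$. Define $\nu'$ and $\nu'_{-i}$ likewise. Privacy of the committed tables gives
$$\nu(E)\le e^{\epsilon/2}\nu_{-i}(E)+\delta/3,\qquad \nu'_{-i}(E)\le e^{\epsilon/2}\nu'(E)+\delta/3 .$$

Given $i\notin S$, the two commitments differ from the common true table with probabilities at most $2\gamma$ and $2\gamma'$. So
$$\nu_{-i}(E)\le\nu'_{-i}(E)+2\gamma+2\gamma' .$$
Finally, $\Pr[w\in E]\le\nu(E)$ and $\nu'(E)\le\Pr[w'\in E]+\gamma'$. Chaining these inequalities yields
$$\Pr[w\in E]\le e^\epsilon\Pr[w'\in E]+\frac{(1+e^{\epsilon/2})\delta}3+2e^{\epsilon/2}(\gamma+\gamma')+e^\epsilon\gamma' .$$
For $\epsilon\le1$ this implies Definition 2.1. ∎
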